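# AN EXACT THEOREM OF CSÁKI–FISCHER TYPE FOR WEAKLY CORRELATED EVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a pair of $\sigma$-fields, let $\rho$ be the maximal correlation coefficient and $\tau$ its analogue for indicator functions. Joining independent pairs cannot increase $\rho$ (Csáki and Fischer), but it can increase $\tau$ (Bradley). Here the largest possible increase is found for all $t$ below a universal constant: if every pair has $\tau\le t$, then the best possible bound for the joins is $(2/\pi)\arcsin[t(1-\log t)]$. More generally, the joins have $\tau\le(2/\pi)\arcsin r$ whenever, in every pair, $\rho\le r$ and correlations between an indicator and a random variable are at most $cr$, for a small universal $c$. There is no error term and no assumption on influences. Consequently Witsenhausen's 1975 lower bound on the correlation of bits extracted from two dependent sequences is exact for a nonempty open set of finite joint distributions, and for these the shortfall with $n$ observations has order $1/n$. An example shows that the hypothesis cannot be weakened to $\tau\le cr$.

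## 1. Introduction

Two kinds of facts about measures of dependence are basic tools in the study of strong mixing conditions. The first kind compares correlations of random variables with correlations of events. The second kind describes what happens when independent pairs of $\sigma$-fields are joined. Bradley [2] brought the two together by examining correlations of events under such joins. This paper finds the exact bound in that setting when the dependence within each pair is weak.

Suppose $(\Omega,\mathcal F,P)$ is a probability space, and $\mathcal A,\mathcal B\subset\mathcal F$ are $\sigma$-fields. Define

$$\rho(\mathcal A,\mathcal B):=\sup|\mathrm{Corr}(X,Y)|,\tag{1.1}$$

where $X\in L^2(\mathcal A)$ and $Y\in L^2(\mathcal B)$. A correlation with a constant is taken to be $0$. Let $\tau(\mathcal A,\mathcal B)$ be the same supremum with *both* $X$ and $Y$ required to be indicator functions. Let $\chi(\mathcal A,\mathcal B)$ be the same supremum with *at least one* of them required to be an indicator function. Thus $\tau\le\chi\le\rho$.

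Pairs $(\mathcal A_j,\mathcal B_j)$, finite or countable in number, are called *independent pairs* if the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$ are independent. The following two theorems are known.

**Theorem 1** (Csáki and Fischer [4, Theorem 6.2]). *For independent pairs,*
$$\rho\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big)=\sup_j\rho(\mathcal A_j,\mathcal B_j).$$

**Theorem 2** (Bradley and Bryc [3, Theorem 4.3]; Peyre [15, Theorems 3.1 and 4.1]). (I) *If $\tau(\mathcal A,\mathcal B)\le t$, where $0<t\le1$, then*

$$\chi(\mathcal A,\mathcal B)\le t(1-\log t)^{1/2}\quad\text{and}\quad\rho(\mathcal A,\mathcal B)\le t(1-\log t).\tag{1.2}$$

(II) *For each $t\in(0,1)$ there are pairs with $\tau\le t$ and with $\rho$ arbitrarily close to $t(1-\log t)$.*

The first inequality in (1.2) is that of [3], applied to $\sigma$-fields with two atoms. The rest is due to Peyre.

Theorem 1 is false for $\tau$. Bradley [2, Theorem 4] proved a substitute in which the $\psi$-mixing coefficient is used for all pairs but one. He also showed [2, Theorem 6] that two independent pairs with $\tau=t$ can have joins with $\tau>t$. To measure that failure, define

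$$T(t):=\sup\tau\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big),$$

the supremum being over all families of independent pairs with $\tau(\mathcal A_j,\mathcal B_j)\le t$ for every $j$. Also put

$$\Gamma(r):=(2/\pi)\arcsin r .$$

By an argument of Witsenhausen [16], infinitely many independent copies of a pair $(\mathcal A,\mathcal B)$ satisfy

$$\tau\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big)\ge\Gamma(\rho(\mathcal A,\mathcal B)).\tag{1.3}$$

One takes the signs of two long sums and applies the central limit theorem. Bradley's proof applies this argument to Peyre's example. Together with Theorems 1 and 2, that gives

$$\Gamma\big(t(1-\log t)\big)\le T(t)\le t(1-\log t).\tag{1.4}$$

Finding the true value of the left side of (1.3), or of its version for events of probability $1/2$, is known as the problem of non-interactive correlation distillation. For Gaussian pairs, Borell's theorem [1] shows that half-spaces are optimal. For finite pairs, the results of Mossel, O'Donnell and Oleszkiewicz [13] and Mossel [12] give the Gaussian bound for events with small influences, up to an additive error. Ghazi, Kamath and Sudan [8] gave an algorithm that approximates the optimum for prescribed marginals. Exact values are unknown even for some simple distributions; see the discussion by Kamath, Kumar and Manurangsi [9], and see [5] for related recent work.

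Here is the main result.

**Theorem 3.** *There is a universal constant $c\in(0,1)$ with the following property. Suppose $0<r\le1$, and $(\mathcal A_j,\mathcal B_j)$, $1\le j\le n$, are independent pairs such that*

$$\rho(\mathcal A_j,\mathcal B_j)\le r\quad\text{and}\quad\chi(\mathcal A_j,\mathcal B_j)\le cr\quad\text{for every }j.\tag{1.5}$$

*Then*

$$\tau\Big(\bigvee_{j}\mathcal A_j,\bigvee_{j}\mathcal B_j\Big)\le\frac2\pi\arcsin r-\frac{cr}{n}.\tag{1.6}$$

*For an infinite sequence of such pairs, (1.6) holds with the last term omitted.*

Since the two logarithms in (1.2) carry different exponents, (1.5) holds automatically with $r=t(1-\log t)$ when $t$ is small. Thus Bradley's construction is exactly extremal for such $t$.

**Corollary 4.** (I) *Suppose $t,r\in(0,1]$. For independent pairs that all have $\tau\le t$ and $\rho\le r$,*

$$\tau\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big)\le\max\Big\{c^{-1}t(1-\log t)^{1/2},\ \frac2\pi\arcsin r\Big\}.\tag{1.7}$$

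(II) *If $0<t\le t_0:=\exp(1-c^{-2})$, then*

$$T(t)=\frac2\pi\arcsin\big[t(1-\log t)\big].\tag{1.8}$$

*This supremum is attained by an infinite family of pairs, and by no finite family.*

The next theorem gives equality in (1.3). I know of no earlier finite joint distribution with $0<\rho<1$ for which that equality was established.

**Theorem 5.** *Suppose $(X_j,Y_j)$, $j\ge1$, are independent copies of a random vector $(X,Y)$ such that*

$$r:=\rho(\sigma(X),\sigma(Y))>0\quad\text{and}\quad\chi(\sigma(X),\sigma(Y))\le cr.\tag{1.9}$$

*Let $\tau_n:=\tau(\sigma(X_1,\dots,X_n),\sigma(Y_1,\dots,Y_n))$.*

(I) *One has $\tau_n\to\Gamma(r)$. If $X$ and $Y$ take finitely many values, then for a constant $C'$ depending on their joint distribution,*
$$cr/n\le\Gamma(r)-\tau_n\le C'/n\quad\text{for all }n.$$

(II) *For all sufficiently large $q$, condition (1.9) holds on a nonempty open set of $(2q+1)\times(2q+1)$ joint probability matrices.*

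The last result shows that $\chi$ cannot be replaced by $\tau$ in (1.5), and that the exponent $1/2$ in (1.7) cannot be lowered.

**Theorem 6.** *For every sufficiently small $t>0$ there are a number $r$ and finitely many independent pairs, each with $\tau\le t$ and $\rho=r$, such that*

$$\tau\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big)>\max\Big\{\tfrac16\,t(1-\log t)^{1/2},\ \frac2\pi\arcsin r\Big\}.$$

These results concern weak dependence: by (1.2), condition (1.9) forces $r\le c(1-\log c)$. The constant $c$ has not been evaluated. Whether (1.8) also holds for $t_0<t<1$ is left open.

The proof of Theorem 3 has two parts. First, a nearly optimal event is shown to be close to a half-space determined by a sum of small independent terms. This part is modeled on the "$2/\pi$ theorem" of Khot, Kindler, Mossel and O'Donnell [10] and its stable form in [11]. Second, near such a half-space the correlation is expanded to fourth order. The fourth moments of the terms cause a loss, while skewness and lattice effects can cause a gain. The hypothesis on $\chi$ makes the losses larger than the gains.

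Section 2 contains four lemmas. Theorem 3 is proved in Section 3, Corollary 4 and Theorem 5 in Section 4, and Theorem 6 in Section 5.

## 2. Lemmas for the proof of Theorem 3

The letter $C$ denotes positive universal constants, which may vary from place to place. Constants implied by $O(\cdot)$ are universal unless stated otherwise. The $L^2$ norm is written $\|\cdot\|$, and $L^2_0$ is the subspace of centered variables. Put $a:=(2/\pi)^{1/2}$. Note that $\Gamma(r)\ge a^2r$, and that $\Gamma(r)\le2r/3$ for $r\le1/2$. Let $Z$ be standard normal, with distribution function $\Phi$, and put

$$\Theta(y):=2\Phi(y)-1=\frac2\pi\int_0^\infty e^{-\xi^2/2}\sin(\xi y)\,\frac{d\xi}\xi.\tag{2.1}$$

In this section $0<r\le1/8$ and $s:=r(1-r^2)^{-1/2}$. The $\sigma$-fields $\mathcal A_1,\dots,\mathcal A_n$ are finite and independent, and $\mathcal A_S:=\bigvee_{j\in S}\mathcal A_j$. The letter $f$ denotes a variable measurable with respect to $\bigvee_j\mathcal A_j$.

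Such an $f$ has the orthogonal Hoeffding decomposition $f=\sum_Sf_S$, where $f_S$ is in the span of the products $\prod_{j\in S}h_j$ with $h_j\in L^2_0(\mathcal A_j)$; see [14, Section 8.3]. Put $P_kf:=\sum_{|S|=k}f_S$. For $z>0$ put

$$\langle f,g\rangle_z:=\sum_{k\ge0}z^kE\big[P_kf\cdot\overline{P_kg}\big],\qquad N_z(f):=\langle f,f\rangle_z.$$

If $u_j$ and $u_j'$ are $\mathcal A_j$-measurable, then $\langle\prod u_j,\prod u_j'\rangle_z=\prod\langle u_j,u_j'\rangle_z$. If $z\le1$ and the random set $S$ contains each index independently with probability $z$, then

$$N_z(f)=E_S\,\|E(f|\mathcal A_S)\|^2.\tag{2.2}$$

An elementary bound on products will be used several times. Suppose $x_j,b_j$ are complex numbers of modulus at most $M_j$. Suppose every product of the $M_j$ with at most two factors omitted is at most $M$. Telescoping twice gives

$$\Big|\prod_jx_j-\prod_jb_j-\sum_j(x_j-b_j)\prod_{k\ne j}b_k\Big|\le M\Big(\sum_j|x_j-b_j|\Big)^2.\tag{2.3}$$

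For a real sum $\ell=\sum_j\ell_j$ with $\ell_j\in L^2_0(\mathcal A_j)$, write

$$\sigma_j^2:=E\ell_j^2,\quad\gamma_j:=E|\ell_j|^3,\quad\beta_j:=E\ell_j^4,$$
$$\gamma:=\sum_j\gamma_j,\quad\beta:=\sum_j\beta_j,\quad\kappa:=\sum_j\sigma_j^4.$$

Call $\ell$ a *standard sum* if $E\ell^2=1$ and $\beta\le1/64$. In that case

$$\gamma^2\le\beta,\qquad1/n\le\kappa\le\beta,\qquad\sigma_j^2\le1/8.\tag{2.4}$$

Put $\ell_S:=\sum_{j\in S}\ell_j$ and $v_S:=E\ell_S^2$. By the Berry–Esseen theorem [7],

$$\sup_x\big|P(\ell_S\le x)-\Phi(xv_S^{-1/2})\big|\le C\gamma\quad\text{if }v_S\ge3/4.\tag{2.5}$$

With $\phi_j(\xi):=Ee^{i\xi\ell_j}$, Taylor's formula and $\sigma_j^3\le\gamma_j$ give

$$\big|\phi_j(\xi)-e^{-\xi^2\sigma_j^2/2}\big|\le C|\xi|^3\gamma_j.\tag{2.6}$$

**Lemma 7.** *Suppose $\ell$ is a standard sum.*

(i) *One has $E|\ell|=a+O(\beta)$ and $E|\Theta(s\ell)|=\Gamma(r)+O(r\beta)$.*

(ii) *If $|\ell_j|\le4$ for all $j$, then for a universal $c_0>0$,*
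$$E|\Theta(s\ell)|\le\Gamma(r)-c_0r\beta+Cr(\gamma^2+\kappa).$$

**Proof.** The method is that of Esseen [7]. Let $\phi:=\prod_j\phi_j$ and

$$G(\xi):=\sum_jE\big[\cos(\xi\ell_j)-1+\xi^2\ell_j^2/2\big].$$

Then $0\le G(\xi)\le\xi^4\beta$. We first show that

$$\int_0^\infty\big|\mathrm{Re}\,\phi(\xi)-e^{-\xi^2/2}(1+G(\xi))\big|\,\xi^{-2}d\xi\le C(\gamma^2+\kappa).\tag{2.7}$$

Put $\Xi:=1/(8\gamma)$ and $b_j:=e^{-\xi^2\sigma_j^2/2}$. By symmetrization, $|\phi_j(\xi)|^2\le1-\xi^2\sigma_j^2+\frac43|\xi|^3\gamma_j$. So $|\phi_j|$ and $b_j$ are at most

$$M_j:=\exp\big(-\xi^2\sigma_j^2/2+\tfrac23|\xi|^3\gamma_j\big).$$

For $0\le\xi\le\Xi$, (2.4) allows $M=e^{-\xi^2/4}$ in (2.3). Also
$$0\le\prod_{k\ne j}b_k-e^{-\xi^2/2}\le\xi^2\sigma_j^2M,\qquad\sum_j\mathrm{Re}(\phi_j-b_j)=G(\xi)+O(\xi^4\kappa),$$
and $\sum_j\gamma_j\sigma_j^2\le\gamma\kappa^{1/2}$. By (2.3) and (2.6), the absolute value in (2.7) is at most $C(\gamma^2+\kappa)(\xi^4+\xi^6)e^{-\xi^2/4}$ on this range.

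For the range $\xi>\Xi$, choose $S$ with $1/3\le v_S\le2/3$. Let $h$ be the average of $\prod_{j\in S}|\phi_j|^2$ and $\prod_{j\notin S}|\phi_j|^2$. Then $h$ is a characteristic function, $|\phi|\le h$, and $h(\xi)\le e^{-\xi^2/6}$ for $|\xi|\le\Xi$. The function $(1-|\xi|/\Xi)_+$ has a nonnegative Fourier transform. Hence for every $\xi_0$,

$$\int(1-|\xi-\xi_0|/\Xi)_+\,h(\xi)\,d\xi\le\int(1-|\xi|/\Xi)_+\,h(\xi)\,d\xi\le C.$$

So $|\phi|$ has integral at most $C$ over each interval of length $\Xi$, and $\int_\Xi^\infty|\phi|\xi^{-2}d\xi\le C\Xi^{-2}$. The same bound holds with $e^{-\xi^2/2}(1+G)$ in place of $|\phi|$. This proves (2.7).

The first assertion of (i) now follows from $|y|=\frac2\pi\int_0^\infty(1-\cos\xi y)\xi^{-2}d\xi$. That formula also gives, for $u>0$,

$$\min(|y|,u)=\frac2\pi\int_0^\infty(1-\cos\xi y)(1-\cos\xi u)\,\xi^{-2}d\xi .$$

Since $|\Theta(y)|=\int_0^\infty\min(|y|,u)\,aue^{-u^2/2}du$, we obtain

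$$|\Theta(sy)|=s\int_0^\infty(1-\cos\xi y)J(\xi/s)\,\xi^{-2}d\xi,$$

where $J(x):=\frac2\pi\int_0^\infty(1-\cos xu)\,aue^{-u^2/2}du$. The function $J$ is bounded, continuous and positive on $(0,\infty)$, and has a positive limit at infinity. Also $E|\Theta(sZ)|=(2/\pi)\arctan s=\Gamma(r)$. Hence by (2.7),

$$E|\Theta(s\ell)|=\Gamma(r)-s\int_0^\infty e^{-\xi^2/2}G(\xi)J(\xi/s)\,\xi^{-2}d\xi+O\big(r(\gamma^2+\kappa)\big).$$

The integral is $O(\beta)$, which completes (i). If all $|\ell_j|\le4$, then $G\ge\beta/C$ on $[1,2]$, which gives (ii). ∎

For a standard sum $\ell$, let $H:=1$ on $\{\ell\ge0\}$ and $H:=-1$ elsewhere. We need a substitute for $H$ whose Hoeffding components are explicit. As in the theory of symmetric statistics [6], elementary symmetric polynomials will take the place of Hermite polynomials. Define

$$e_k:=\sum_{|S|=k}\prod_{j\in S}\ell_j,\qquad a_k:=\frac2\pi\int_0^\infty e^{-\xi^2/2}\,\mathrm{Im}\big[(i\xi)^k\big]\,\frac{d\xi}\xi,$$
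$$U:=\sum_ka_ke_k,\qquad U_r:=\sum_kr^ka_ke_k.$$

Here $a_k=0$ for even $k$, and $a_{2l+1}=(-1)^l(2l-1)!!\,a$. In particular $a_1=a$, and

$$\sum_ka_k^2z^k/k!=\Gamma(z)\quad\text{for }0\le z\le1.\tag{2.8}$$

**Lemma 8.** *Suppose $\ell$ is a standard sum and $-1\le f\le1$. Put $\delta:=E[\,|f-H|\min(|\ell|,1)]$. Then*

(i) $E[UU_r]=\Gamma(r)+O(r^2\beta)$;

(ii) $N_{1/8}(f-U)\le C(\beta+\delta)$;

(iii) $E[fU_r]=E[f\,\Theta(s\ell)]+O\big(r^2(\beta+\delta)\big)$.

**Proof.** **Step 1.** The number $k!\,\|e_k\|^2$ is the probability that $k$ independent indices with distribution $(\sigma_j^2)$ are distinct. So it lies between $1-\binom k2\kappa$ and $1$. With (2.8), this gives (i), and also $\|U\|\le1$.

**Step 2.** For real $\omega\neq0$, put $y_j:=\omega^2\sigma_j^2/2$ and

$$u_j:=1+i\omega\ell_j,\qquad u_j':=e^{i\omega\ell_j+y_j},\qquad w_j:=u_j'-u_j.$$

One has the identities

$$w_j=(e^{y_j}-1)e^{i\omega\ell_j}+(e^{i\omega\ell_j}-1-i\omega\ell_j),\qquad e^{-y_j}Ew_j=\phi_j(\omega)-e^{-y_j},$$
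$$e^{-y_j}E[\ell_jw_j]=E\big[\ell_j(e^{i\omega\ell_j}-1-i\omega\ell_j)\big]+i\omega\sigma_j^2(1-e^{-y_j}).$$

By Taylor's formula and $1-e^{-y}\le\min(y,y^{1/2})$, they give

$$\begin{aligned}\|w_j\|&\le Ce^{y_j}\omega^2\beta_j^{1/2},\\ |Ew_j|+|\omega E[\ell_jw_j]|&\le Ce^{y_j}|\omega|^3\gamma_j,\\ |\mathrm{Re}\,Ew_j|+|\omega\,\mathrm{Im}\,E[\ell_jw_j]|&\le Ce^{y_j}\omega^4\beta_j.\end{aligned}\tag{2.9}$$

Let $D_S(\omega):=\prod_{j\in S}u_j-\prod_{j\in S}u_j'$. We claim that for $1\le z\le8$,

$$N_z(D_S(\omega))\le C\beta\,\omega^4(1+\omega^4)\,e^{(z+2)\omega^2v_S}.\tag{2.10}$$

Write $b_j:=N_z(u_j)$, $\alpha_j:=\langle w_j,u_j\rangle_z$ and $\nu_j:=N_z(w_j)$. Then

$$N_z(D_S)=\prod_{j\in S}(b_j+2\,\mathrm{Re}\,\alpha_j+\nu_j)-2\,\mathrm{Re}\prod_{j\in S}(b_j+\alpha_j)+\prod_{j\in S}b_j.$$

We have $b_j=1+2zy_j$ and $N_z(u_j')\le e^{2y_j}(1+2(z-1)y_j)$. So in each product the $j$th factor has modulus at most $e^{2zy_j}$. Apply (2.3) to the first two products. The terms $\prod b_j$ cancel, and so do the terms linear in the $\alpha_j$. This leaves

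$$N_z(D_S)\le e^{z\omega^2v_S}\Big[\sum_{j\in S}\nu_j+C\Big(\sum_{j\in S}(|\alpha_j|+\nu_j)\Big)^2\Big].$$

By (2.9), $\nu_j\le Ce^{2y_j}\omega^4\beta_j$ and $|\alpha_j|\le Ce^{y_j}|\omega|^3\gamma_j$. Since $2y_j\le\omega^2v_S$ for $j\in S$, and $\gamma^2\le\beta\le1$, (2.10) follows.

**Step 3.** To prove (ii), use (2.2) with $z=1/8$. By Chebyshev's inequality, $v_S>1/4$ with probability at most $8\kappa$. Since $\|f-U\|\le2$, such sets $S$ contribute $O(\beta)$.

Now fix $S$ with $v_S\le1/4$, and put $V:=\Theta(\ell_S(1-v_S)^{-1/2})$. By (2.1),

$$E(U|\mathcal A_S)-V=\frac2\pi\int_0^\infty e^{-\xi^2/2}\,\mathrm{Im}\,D_S(\xi)\,\frac{d\xi}\xi.$$

By (2.10) with $z=1$, this has norm at most $C\beta^{1/2}$. By (2.5) for the complement of $S$, $|E(H|\mathcal A_S)-V|\le C\gamma$.

Let $\delta_S:=E(|f-H|\min(|\ell|,1)\,|\,\mathcal A_S)\le2$. For $0<u\le1$, (2.5) gives

$$E(|f-H|\,|\,\mathcal A_S)\le2P(|\ell|\le u\,|\,\mathcal A_S)+\delta_S/u\le C(u+\gamma)+\delta_S/u.$$

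Optimizing in $u$ bounds this by $C(\gamma+\delta_S^{1/2})$. The three estimates together give $\|E(f-U|\mathcal A_S)\|^2\le C(\beta+\delta)$. This proves (ii).

**Step 4.** Write $D$ for $D_{\{1,\dots,n\}}$, and put

$$R:=U_r-\Theta(s\ell)=\frac2\pi\int_0^\infty e^{-\xi^2/2}\,\mathrm{Im}\,D(r\xi)\,\frac{d\xi}\xi.\tag{2.11}$$

By (2.10), $N_8(R)^{1/2}\le Cr^2\beta^{1/2}$. Hence by (ii),

$$|E[(f-U)R]|\le N_{1/8}(f-U)^{1/2}N_8(R)^{1/2}\le Cr^2(\beta+\delta).$$

To prove (iii), it remains to show that $|E[UR]|\le Cr^2\beta$.

Fix $\omega$, and consider the following polynomial in a complex variable $\zeta$:

$$\Pi(\zeta):=E\Big[D(\omega)\prod_j(1+\zeta\ell_j)\Big]+E\Big[\overline{D(\omega)}\prod_j(1-\zeta\ell_j)\Big].$$

For odd $k$, its coefficient of $\zeta^k$ is $2iE[e_k\,\mathrm{Im}\,D(\omega)]$. By independence,

$$\Pi(\zeta)=2\prod_jb_j-\prod_j(b_j+\eta_j)-\prod_j(b_j+\eta_j'),$$

where now $b_j:=1+i\zeta\omega\sigma_j^2$, $\eta_j:=E[(1+\zeta\ell_j)w_j]$ and $\eta_j':=E[(1-\zeta\ell_j)\overline{w_j}]$. Since $|E[\ell_je^{i\omega\ell_j}]|\le|\omega|\sigma_j^2$, in each product the $j$th factor has modulus at most $\exp(y_j+|\zeta\omega|\sigma_j^2)$.

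Third moments cancel in the sum $\eta_j+\eta_j'=2\,\mathrm{Re}\,Ew_j+2i\zeta\,\mathrm{Im}\,E[\ell_jw_j]$. Precisely, by (2.9),

$$|\eta_j|,|\eta_j'|\le Ce^{y_j}\omega^2(|\omega|+|\zeta|)\gamma_j,\qquad|\eta_j+\eta_j'|\le Ce^{y_j}|\omega|^3(|\omega|+|\zeta|)\beta_j.$$

Apply (2.3), use $|\zeta\omega|\le|\zeta|^2/10+5\omega^2/2$, and absorb polynomial factors into the exponential. This gives

$$|\Pi(\zeta)|\le C\beta|\omega|^3\exp(5\omega^2+|\zeta|^2/8).$$

For each odd $k$, use Cauchy's estimate on the circle $|\zeta|=2k^{1/2}$. By (2.8), $|a_k|\le(k!)^{1/2}\le k^{k/2}$. Hence

$$|E[U\,\mathrm{Im}\,D(\omega)]|\le C\beta|\omega|^3e^{5\omega^2}\sum_{k\ge1}(e^{1/2}/2)^k\le C\beta|\omega|^3e^{5\omega^2}.$$

By (2.11), $|E[UR]|\le Cr^3\beta$. ∎

The next lemma is the fourth-order estimate near a half-space.

**Lemma 9.** *There is a universal $\varepsilon_1>0$ with the following property. Suppose $f$ takes the values $\pm1$, and $P_1f=\lambda\ell$ for a number $\lambda$ and a standard sum $\ell$. If $r$, $\beta$ and $a-\lambda$ are all at most $\varepsilon_1$, then*

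$$\sum_{k\ge1}r^k\|P_kf\|^2\le\Gamma(r)\,\mathrm{Var}f-c_0r\beta+Cr(\gamma^2+\kappa).$$

**Proof.** For small $\varepsilon_1$ we have $\lambda\ge1/2$. Since $|f_{\{j\}}|\le2$, it follows that $|\ell_j|\le4$. Put $d:=f-H$ and $m:=Ef$, and let $\delta$ be as in Lemma 8. Since $d\ell\le0$ and $\lambda=E[f\ell]$, Lemma 7(i) gives

$$\delta\le E|d\ell|=E|\ell|-\lambda=a-\lambda+O(\beta)\le C\varepsilon_1.$$

Also $E\ell^4\le3+\beta$. So Hölder's inequality on $\{|\ell|>1\}$ gives $E|d\ell|\le\delta+C\delta^{3/4}$. Hence

$$(\lambda-a)^2\le C(\beta^2+\delta^{3/2}).$$

Now use the identity

$$\sum_{k\ge1}r^k\|P_kf\|^2=2E[fU_r]-E[UU_r]+\sum_{k\ge1}r^k\|P_k(f-U)\|^2.$$

The last sum is at most $r(\lambda-a)^2+(8r)^2N_{1/8}(f-U)$. By concavity, $|\Theta(sy)|\ge\Theta(s)\min(|y|,1)$, and $\Theta(s)=ar+O(r^2)$. So

$$E[f\,\Theta(s\ell)]=E|\Theta(s\ell)|-E|d\,\Theta(s\ell)|\le E|\Theta(s\ell)|-ar\delta+Cr^2\delta.$$

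Lemmas 7(ii) and 8 now yield

$$\begin{aligned}\sum_{k\ge1}r^k\|P_kf\|^2\le{}&\Gamma(r)-2c_0r\beta-2ar\delta+Cr(\gamma^2+\kappa)\\&+Cr\big[(r+\beta)\beta+(r+\delta^{1/2})\delta\big].\end{aligned}\tag{2.12}$$

It remains to account for the factor $\mathrm{Var}f=1-m^2$. The positive part $d^+$ vanishes on $\{\ell\ge0\}$, and the negative part $d^-$ vanishes on $\{\ell<0\}$. For $0<u\le1$ one has $u\le\min(|\ell|,1)+(u-|\ell|)_+$. The normal density is at most $a/2$, so by (2.5),

$$u\,Ed^{\pm}\le\delta+2\int_0^u(ax/2+C\gamma)\,dx\le\delta+au^2/2+C\gamma u.$$

Take $u=(2\delta/a)^{1/2}$, or let $u\to0$ if $\delta=0$. Since $|EH|\le C\gamma$, we get $|m|\le(2a\delta)^{1/2}+C\gamma$. Hence

$$m^2\Gamma(r)\le\tfrac23r\,(2.4\,a\delta+C\gamma^2)\le1.6\,ar\delta+Cr\gamma^2.$$

Insert this in (2.12). For small $\varepsilon_1$, the last term of (2.12) is at most $c_0r\beta+0.4\,ar\delta$. The lemma follows. ∎

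The last lemma will be used to locate the nearly optimal events. For a nonconstant $f$, write $\hat f:=(f-Ef)(\mathrm{Var}f)^{-1/2}$.

**Lemma 10.** *There is a universal $\varepsilon_2>0$ with the following property. Suppose $0<\varepsilon\le\varepsilon_2$, and $L=\sum_jh_j$ with $h_j\in L_0^2(\mathcal A_j)$ real, $\|L\|\le1$, and*

$$\sum_jP(|h_j|>u)\le2\varepsilon^2u^{-2}\quad\text{for all }u>0.\tag{2.13}$$

*Suppose $f$ is nonconstant, takes the values $\pm1$, has mean $m$, and satisfies $E[\hat fL]\ge1/2$. Then there is a standard sum $\ell'$, with $|\ell_j'|\le8$ and $\sum_jE(\ell_j')^4\le C\varepsilon^2$, such that*

$$E[\hat fL]\le\|L\|\,E[\hat f\ell']+C\varepsilon^2,\qquad0<E[\hat f\ell']\le a(1-m^2)^{1/4}+C\varepsilon^{1/2}.\tag{2.14}$$

**Proof.** Let $L_u$ be the sum of the variables $h_jI(|h_j|\le u)$, each centered at its mean. Integrating (2.13) shows that $E|L-L_u|\le8\varepsilon^2/u$. It also shows that the fourth moments of the terms of $L_u$ add up to at most $64\varepsilon^2u^2$. Moreover $\|L_u\|\le\|L\|$, so $EL_u^4\le3+64\varepsilon^2u^2$.

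Let $A$ be one of the events $\{f=\pm1\}$ with $p:=P(A)\le1/2$. Taking $u=p^{-1/2}$ and using Hölder's inequality, we get

$$\tfrac12\le(2/p)^{1/2}\,|E[I_AL]|\le C(p^{1/4}+\varepsilon^{1/2}).$$

So for small $\varepsilon_2$ we have $p\ge1/C$, and therefore $|\hat f|\le C$.

Now take $u=1$. Then $\|L_1\|\ge E[\hat fL_1]\ge E[\hat fL]-C\varepsilon^2\ge1/4$. Hence $\ell':=L_1/\|L_1\|$ has all the stated properties, except perhaps the last inequality in (2.14).

By (2.5) and Chebyshev's inequality,
$$\int|P(\ell'\le x)-\Phi(x)|\,dx\le\int\min(C\varepsilon,x^{-2})\,dx\le C\varepsilon^{1/2}.$$
Choose $z$ with $\Theta(z)=m$. Then

$$E[f\ell']\le E|\ell'+z|-zm\le E|Z+z|-zm+C\varepsilon^{1/2}=ae^{-z^2/2}+C\varepsilon^{1/2}.$$

A centered square in the plane has standard Gaussian measure at most that of the centered disc of equal area. This is Pólya's inequality $m^2\le1-e^{-2z^2/\pi}$. It gives $e^{-z^2/2}\le(1-m^2)^{\pi/4}\le(1-m^2)^{3/4}$. Dividing by $(1-m^2)^{1/2}\ge1/C$ completes the proof. ∎

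## 3. Proof of Theorem 3

**Step 1.** A small universal constant $\varepsilon\in(0,1/16]$ will be determined in Steps 3–5. There $o(1)$ denotes a quantity bounded in absolute value by a function of $\varepsilon$ alone that tends to $0$ with $\varepsilon$. Given $\varepsilon$, choose $c\in(0,1)$ so that

$$c(1-\log c)\le\varepsilon/2\quad\text{and}\quad c\le c_0/2.$$

Suppose first that $r>\varepsilon$. Each pair has $\tau\le c$, and so has $\rho\le\varepsilon/2<r/2$ by (1.2). By Theorem 1, the left side of (1.6) is at most $r/2\le\Gamma(r)-cr$. From now on we may therefore assume that $r\le\varepsilon$.

Events in the joins can be approximated in probability by events in joins of finitely many finite sub-$\sigma$-fields. Passing to sub-$\sigma$-fields preserves (1.5). So it suffices to treat $n$ pairs of finite $\sigma$-fields.

Put $\mathcal A:=\bigvee_j\mathcal A_j$ and $\mathcal B:=\bigvee_j\mathcal B_j$. Let $f$ and $g$ be nonconstant variables with values $\pm1$, measurable with respect to $\mathcal A$ and $\mathcal B$ respectively. Since $g$ can be replaced by $-g$, it is enough to prove

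$$\mathrm{Corr}(f,g)\le\Gamma(r)-cr/n.\tag{3.1}$$

Because $\Gamma(r)\ge a^2r$ and $c\le\varepsilon$, we may assume that

$$\mathrm{Corr}(f,g)\ge(a^2-\varepsilon)r.\tag{3.2}$$

**Step 2.** Define $K_j:L_0^2(\mathcal B_j)\to L_0^2(\mathcal A_j)$ by $K_jh:=r^{-1}E(h|\mathcal A_j)$. It is a contraction, with adjoint $K_j^*h=r^{-1}E(h|\mathcal B_j)$. Let $K$ and $K^*$ act termwise on sums $\sum_jh_j$.

By independence of the pairs, $E(g_S|\mathcal A)=r^{|S|}\big(\bigotimes_{j\in S}K_j\big)g_S$. Hence

$$E[fg]=\sum_{k\ge0}E[P_kf\cdot P_kg],\qquad|E[P_kf\cdot P_kg]|\le r^k\|P_kf\|\,\|P_kg\|.\tag{3.3}$$

The term with $k=1$ equals $rE[P_1f\cdot KP_1g]$. These facts hold for all real $f\in L^2(\mathcal A)$ and $g\in L^2(\mathcal B)$, and they use only the bound on $\rho$.

The bound on $\chi$ gives

$$|E[I_A\,K_jh]|\le\varepsilon\|h\|\,P(A)^{1/2}\quad\text{for }A\in\mathcal A_j,\ h\in L_0^2(\mathcal B_j).\tag{3.4}$$

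Taking $A=\{\pm K_jh>u\}$ shows that $P(|K_jh|>u)\le2\varepsilon^2\|h\|^2u^{-2}$. So $K$ maps every sum of norm at most $1$ to a sum that satisfies (2.13). The same is true of $K^*$.

**Step 3.** Put $F:=P_1\hat f$, $F':=P_1\hat g$ and $m:=Ef$. By (3.2) and (3.3),

$$E[\hat f\,KF']=E[F\,KF']\ge a^2-\varepsilon-r\ge a^2-2\varepsilon>1/2.$$

In particular $\|KF'\|>1/2$.

Apply Lemma 10 to $g$ and $L:=K^*KF'/\|KF'\|$. Here $E[\hat gL]=\|KF'\|$, so $\|KF'\|\le a+o(1)$. Next apply Lemma 10 to $f$ and $L:=KF'$. It gives a standard sum $\ell'$ with

$$a^2-o(1)\le\|KF'\|\,E[\hat f\ell'],\qquad E[\hat f\ell']\le a(1-m^2)^{1/4}+o(1).$$

These inequalities force

$$\|KF'\|=a+o(1),\qquad m=o(1),\qquad E[f\ell']=a+o(1).$$

By symmetry $\|K^*F\|=a+o(1)$. Since $m=o(1)$, also $\|K^*P_1f\|=a+o(1)$.

For $f$ and $\ell'$, the quantity $\delta$ of Lemma 8 is at most $E|\ell'|-E[f\ell']$. This is $o(1)$ by Lemma 7(i). So Lemma 8(ii) gives

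$$\|P_1f-a\ell'\|=o(1).$$

Write $P_1f=\lambda\ell$ with $\lambda:=\|P_1f\|$. Then $\lambda=a+o(1)\ge1/2$, $|\ell_j|\le4$, and $\|\ell-\ell'\|=o(1)$. From here on, $\sigma_j,\gamma_j,\beta_j,\gamma,\beta,\kappa$ refer to $\ell$. Since $|\ell_j-\ell_j'|\le12$, we have $\beta\le8\sum_jE(\ell_j')^4+C\|\ell-\ell'\|^2$. In summary,

$$\lambda=a+o(1),\qquad\beta=o(1),\qquad\Delta:=1-\|K^*\ell\|^2=o(1).\tag{3.5}$$

Thus for small $\varepsilon$, Lemma 9 applies to $f$.

**Step 4.** We show that the positive error term in Lemma 9 is negligible:

$$\gamma^2+\kappa\le o(1)\cdot(\beta+\Delta).\tag{3.6}$$

Put $d_j:=\|\ell_j-K_jK_j^*\ell_j\|$. Since $K_j$ is a contraction, $d_j^2\le\sigma_j^2-\|K_j^*\ell_j\|^2$. Hence $\sum_jd_j^2\le\Delta$.

For $u>0$, define

$$V:=\mathrm{sgn}(\ell_j)\min(|\ell_j|,u)^2=\int_0^u2x\,\big[I(\ell_j>x)-I(\ell_j<-x)\big]\,dx.$$

By (3.4) and Chebyshev's inequality, $|E[V\,K_jK_j^*\ell_j]|\le4\varepsilon\sigma_j^2u$. Also $\|V\|\le\beta_j^{1/2}$ and $|\ell_j|^3\le\ell_jV+\ell_j^4/u$. Therefore

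$$\gamma_j\le4\varepsilon\sigma_j^2u+d_j\beta_j^{1/2}+\beta_j/u.$$

Optimizing in $u$ gives

$$\gamma_j\le(4\varepsilon^{1/2}\sigma_j+d_j)\,\beta_j^{1/2}.\tag{3.7}$$

By the Cauchy–Schwarz inequality, $\gamma^2\le(4\varepsilon^{1/2}+\Delta^{1/2})^2\beta=o(1)\beta$.

To bound $\kappa$, first take the indices with $d_j\le\Delta^{1/8}\sigma_j$. For these, (3.7) and $\sigma_j^3\le\gamma_j$ give $\sigma_j^4\le(4\varepsilon^{1/2}+\Delta^{1/8})^2\beta_j$. If there are any other indices, then $\Delta>0$, and they contribute at most $\Delta^{-1/2}\sum_jd_j^4\le\Delta^{3/2}$ to $\kappa$. With (3.5), this proves (3.6).

**Step 5.** Define

$$Q(f):=r\,\|P_1f\|\,\|K^*P_1f\|+\sum_{k\ge2}r^k\|P_kf\|^2.$$

Define $Q(g)$ in the same way, with $K$ in place of $K^*$.

The number $|E[P_1f\cdot KP_1g]|$ is at most $\|K^*P_1f\|\,\|P_1g\|$, and also at most $\|P_1f\|\,\|KP_1g\|$. So it is at most the geometric mean of these two bounds. By (3.3) and the Cauchy–Schwarz inequality,

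$$\mathrm{Cov}(f,g)\le[Q(f)Q(g)]^{1/2}.\tag{3.8}$$

The first term of $Q(f)$ is $r\lambda^2(1-\Delta)^{1/2}\le r\lambda^2-r\Delta/8$. So by Lemma 9 and (3.6),

$$Q(f)\le\Gamma(r)\,\mathrm{Var}f-c_0r\beta-r\Delta/8+o(1)\cdot r(\beta+\Delta).$$

For small $\varepsilon$, this is at most $\Gamma(r)\mathrm{Var}f-c_0r\beta/2$. Since $\beta\ge1/n$ and $\mathrm{Var}f\le1$, we conclude that

$$Q(f)\le(\Gamma(r)-cr/n)\,\mathrm{Var}f.$$

The same argument applies to $g$. Now (3.8) gives (3.1), and Theorem 3 is proved. ∎

## 4. Proofs of Corollary 4 and Theorem 5

**Proof of Corollary 4.** (I) If $t(1-\log t)^{1/2}\le cr$, then (1.5) holds by (1.2), and Theorem 3 applies. Otherwise, by Theorem 1, the left side of (1.7) is at most $r<c^{-1}t(1-\log t)^{1/2}$.

(II) Let $t\le t_0$ and $r:=t(1-\log t)$. By (1.2), every pair with $\tau\le t$ has $\rho\le r$ and $\chi\le r(1-\log t)^{-1/2}\le cr$. By Theorem 3 the joins have $\tau\le\Gamma(r)$, with strict inequality for a finite family.

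For each $k\ge1$, Theorem 2(II) provides a pair with $\tau\le t$ and $\rho\ge r(1-1/k)$. Take infinitely many copies of each of these pairs, all independent. By (1.3), the joins of this countable family have $\tau\ge\Gamma(r)$. ∎

**Proof of Theorem 5.** (I) Theorem 3 and (1.3) give $\tau_n\to\Gamma(r)$ and $\Gamma(r)-\tau_n\ge cr/n$.

Now suppose $X$ and $Y$ take finitely many values. In the rest of this part, implied constants may depend on their joint distribution. By (1.2) and the choice of $c$, we have $r\le1/8$. The singular value decomposition gives functions $h(X)$ and $h'(Y)$, with mean $0$ and variance $1$, such that

$$E(h'(Y)|X)=rh(X),\qquad E(h(X)|Y)=rh'(Y).$$

For large $n$, the sums $\ell:=n^{-1/2}\sum_jh(X_j)$ and $\ell':=n^{-1/2}\sum_jh'(Y_j)$ are standard, with $\beta=O(1/n)$. Form $H,U,U_r$ from $\ell$, and $H',U',U_r'$ from $\ell'$. Then $E(U'|X_1,\dots,X_n)=U_r$ and $E(U|Y_1,\dots,Y_n)=U_r'$. Hence

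$$E[HH']=E[HU_r]+E[H'U_r']-E[UU_r]+E[(H-U)(H'-U')].$$

By Lemmas 7(i) and 8, with $\delta=0$, each of the first three expectations on the right is $\Gamma(r)+O(1/n)$. The last one is $O(1/n)$, by (3.3) and Lemma 8(ii). By (2.5), $EH$ and $EH'$ are $O(n^{-1/2})$. So $\tau_n\ge\mathrm{Corr}(H,H')=\Gamma(r)+O(1/n)$.

(II) Let $\mu_q$ be the distribution with mass $4^{-k}/2$ at each of the points $\pm2^kq^{-1/2}$, $1\le k\le q$, and with the remaining mass at $0$. It has mean $0$ and variance $1$.

Suppose $Y$ has distribution $\mu_q$, and $B\in\sigma(Y)$ has probability $p\le1/2$. Apart from the atom at $0$, the event $B$ contains only atoms with $4^{-k}\le2p$. Summing a geometric series gives $|E[YI_B]|\le(2p/q)^{1/2}$. Hence

$$|\mathrm{Corr}(Y,I_B)|\le2q^{-1/2}\quad\text{for all }B\in\sigma(Y).\tag{4.1}$$

Next, suppose $X$ and $Y$ are bounded, with mean $0$ and variance $1$. Suppose their joint distribution has density $1+rxy$ with respect to the product of its marginals, where $r>0$. Then for all $V\in L^2(\sigma(X))$ and $W\in L^2(\sigma(Y))$,

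$$\mathrm{Cov}(V,W)=r\,E[VX]\,E[WY].\tag{4.2}$$

In particular $\rho(\sigma(X),\sigma(Y))=r$.

Take both marginals to be $\mu_q$, and take $0<r<4^{-q}$, so that the density is strictly positive. By (4.1) and (4.2), $\chi\le2q^{-1/2}r$. This is less than $cr$ once $q>4c^{-2}$. Both $\chi$ and $\rho$ are continuous functions of a strictly positive probability matrix. So (1.9) holds on a neighborhood of this matrix. ∎

## 5. Proof of Theorem 6

In this section, limits are taken as $t\to0$. Let $q$ be the largest integer with $32^{-q}\ge t$, and put

$$r:=tq^{1/2}/2,\qquad n:=16^q,\qquad p:=64^{-q}.$$

Let $X$ be the indicator of an event of probability $p$, standardized to have mean $0$ and variance $1$. Let $Y$ have the distribution $\mu_q$ of Section 4. Then $|X|\le8^q$, $|Y|\le2^q$ and $r\le16^{-q}$. So we may give $(X,Y)$ the density $1+rxy$ with respect to the product of its marginals. By (4.1) and (4.2), this pair has $\rho=r$ and $\tau\le2q^{-1/2}r=t$.

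Take $n$ independent copies $(X_j,Y_j)$. Put $\bar X:=n^{-1/2}\sum_jX_j$ and $\bar Y:=n^{-1/2}\sum_jY_j$, and define

$$A:=\{X_j>0\text{ for some }j\},\qquad B:=\{\bar Y>0\}.$$

Both events are symmetric in the indices. So (3.3) and (4.2) give

$$\mathrm{Corr}(I_A,I_B)\ge r\,\mathrm{Corr}(I_A,\bar X)\,\mathrm{Corr}(I_B,\bar Y)-r^2.$$

Since $np\to0$, we have $P(A)\sim np$, and

$$\mathrm{Corr}(I_A,\bar X)=\Big[\frac{np\,(1-P(A))}{(1-p)\,P(A)}\Big]^{1/2}\to1.$$

The sum $\bar Y$ has $\beta\le4^q/n\to0$. So by (2.5) and Lemma 7(i), $\mathrm{Corr}(I_B,\bar Y)\to a>3/4$. Hence for small $t$,

$$\mathrm{Corr}(I_A,I_B)>3r/4>\Gamma(r).$$

Finally, $q\sim(1-\log t)/\log32$, so $3r/4>\frac16t(1-\log t)^{1/2}$ for small $t$. This proves Theorem 6. In this example $t/r=2q^{-1/2}\to0$, so no value of $c$ allows $\chi$ to be replaced by $\tau$ in (1.5). ∎

## REFERENCES

[1] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. verw. Gebiete* 70 (1985) 1–13.

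[2] R.C. Bradley. A "cousin" of a theorem of Csáki and Fischer. arXiv:1603.08964 (2016).

[3] R.C. Bradley and W. Bryc. Multilinear forms and measures of dependence between random variables. *J. Multivariate Anal.* 16 (1985) 335–367.

[4] P. Csáki and J. Fischer. On the general notion of maximal correlation. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 8 (1963) 27–51.

[5] D. Drach, T. Berg, O. Ordentlich, and O. Shayevitz. Maximal correlation under cardinality constraints. arXiv:2608.16397 (2026).

[6] E.B. Dynkin and A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* 11 (1983) 739–745.

[7] C.-G. Esseen. Fourier analysis of distribution functions. *Acta Math.* 77 (1945) 1–125.

[8] B. Ghazi, P. Kamath, and M. Sudan. Decidability of non-interactive simulation of joint distributions. In: *Proc. 57th IEEE Symposium on Foundations of Computer Science*, 2016.

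[9] P. Kamath, R. Kumar, and P. Manurangsi. When majority fails: tight bounds for correlation distillation conjectures. arXiv:2604.06590 (2026).

[10] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37 (2007) 319–357.

[11] K. Matulef, R. O'Donnell, R. Rubinfeld, and R.A. Servedio. Testing halfspaces. *SIAM J. Comput.* 39 (2010) 2004–2047.

[12] E. Mossel. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* 19 (2010) 1713–1756.

[13] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171 (2010) 295–341.

[14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[15] R. Peyre. Sharp equivalence between $\rho$- and $\tau$-mixing coefficients. *Studia Math.* 216 (2013) 245–270.

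[16] H.S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28 (1975) 100–113.
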